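# K Generic Spokes Determine Exponentially Many Point Sources: A Reliable Check for Off-Grid Radial CS-MRI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep frameworks for compressed sensing MRI (CS-MRI) guard a learned module with a check, but a test of data fit can only reject errors that the sampling mask sees. We determine, up to a constant factor, how many radial spokes are needed so that no sparse error is invisible. A sparse image here is a sum of $s$ point sources with arbitrary amplitudes and positions, with no grid and no separation. Suppose the slopes of $K$ spokes are algebraically independent, as they are for almost every mask. We prove that every nonzero invisible sum of point sources has at least $((1+\sqrt2)/2)^K$ terms. Hence $\Theta(\log s)$ fixed spokes are necessary and sufficient to determine all $s$-sparse images. This closes the gap between $2^{\Omega(K/\log K)}$ and $2^{O(K)}$ left by Matoušek, Přívětivý and Škovroň in 2008. If $45\log_2(3s)$ such spokes are known in full, then $\ell_p$ minimization recovers every $s$-sparse image for $0<p\le1$, and a checked iteration converges geometrically to it for every network. The logarithmic count extends to any fixed dimension, to sums of ellipses, and to polygonal images of bounded vertex degree. For point sources we also prove stability at finite bandwidth, with a constant that we do not estimate.

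**Index Terms:** Compressed sensing, radial MRI, discrete tomography, hallucination, polynomial method.

## I. Introduction

Magnetic resonance imaging is slow because $k$-space is traversed one readout at a time. In radial imaging each readout is a line through the origin, called a spoke. Compressed sensing began with the observation that a few spokes can suffice for a simple image [2].

Learned reconstructions are fast, but they may invent structures. Liu et al. [1] address this by cascading four modules: fidelity, a network, a check, and an $\ell_p$ prior. Their convergence theorem concerns critical points of an energy, while their aim is a result that shows the true anatomy. Whether the first gives the second depends on the mask. If a simple structure has zero data on every spoke, a network can add it without changing the data fit.

Such structures can be small. For $K$ equiangular spokes, alternating signs on the vertices of a suitably rotated regular $2K$-gon are invisible. Drawing the spokes at random is not an obvious remedy, because the network may place its errors after seeing them. The guarantee must hold for all sparse errors at once, and a continuum of positions rules out the usual union bound.

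We show that almost every mask forces invisible errors to be exponentially complex. For 100 equiangular spokes, 200 point sources can be invisible. After an arbitrarily small generic change of the angles, more than $10^8$ are needed. Our contributions are as follows.

- We prove an inequality for finite point sets and generic directions. It shows that $K$ projections can determine $2^{\Theta(K)}$ points.
- With $O(\log s)$ complete generic spokes, we show that the data misfit of every $s$-sparse proposal measures its distance to an $s$-sparse truth. This gives a four-module iteration that converges to the true image for every network.
- We extend the results to parallel and volumetric imaging, to two classes of piecewise constant images, and to noisy band-limited data.

Our model is idealized. Sparsity refers to point sources or shapes in the continuum, not to the wavelet coefficients used in [1], and we report no experiments.

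## II. Related Work

### A. Model based radial CS-MRI

Dossal, Duval and Poon [3] ask how many radial lines are needed to recover point sources by convex minimization. They show that three random lines suffice for a planar image fixed in advance. Plonka and Wischerhoff [4] use three lines, the last chosen after seeing the data. Neither gives one mask that works for all sparse images. Alberti et al. [5] obtain stable recovery of wavelet-sparse images from a number of angles proportional to the sparsity, up to logarithms.

### B. Checking learned reconstructions

Hallucinations are linked to the kernel of the forward operator in [6], [7]. Additional challenge measurements are used for certification in [8]. We keep the original measurements and show that their kernel contains no sparse element.

### C. Discrete tomography

Any $s+1$ projections determine $s$ points [9], [10]. Let $F(K)$ be the largest $s$ such that some $K$ directions determine all planar sets of at most $s$ points. The closest work to ours is by Matoušek, Přívětivý and Škovroň [11], who prove
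$$2^{\Omega(K/\log K)}\le F(K)\le O(1.81712^K).$$
To our knowledge their lower bound is the best previous one. They use generic directions and reduce the problem, through linear algebra, to extremal graph theory. We share their starting point but replace the graph argument by a polynomial one.

### D. Polynomial method and expanders

Proposition 2 below is in the tradition of the method of multiplicities [12] and of the counting of vanishing conditions for joints [13]. Related polynomial arguments give unbalanced expanders over finite fields [14]. The passage from expansion to $\ell_1$ recovery is due to [15], and our median update is the sparse matching pursuit of [16]. We include proofs of these last two steps because our index set is the whole plane.

## III. Method

We first formulate the problem, then describe the modules and the iteration, and finally state the guarantees. All proofs are in the Supplemental Materials.

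### A. Problem formulation

An image is a finite real measure $x$ on $\mathbb R^2$. We write $x(z)$ for its mass at $z$, $x_S$ for its restriction to $S$, and $\|x\|$ for its total variation norm as a measure. It is *$s$-sparse* if it is supported on at most $s$ points. In that case $\|x\|=\sum_z|x(z)|$.

A mask consists of spokes $\{\omega\theta_j:\omega\in\mathbb R\}$, where $\theta_j=(1,\tau_j)$ and $1\le j\le K$. Put $\pi_jz=\theta_j\cdot z$, and let $\pi_jx$ be the push-forward of $x$. The Fourier slice theorem gives
$$\hat x(\omega\theta_j)=\widehat{\pi_jx}(\omega),$$
so a complete spoke is equivalent to a projection. A measure $h$ is *invisible* if $\pi_jh=0$ for all $j$.

The mask is *generic* if $\tau_1,\dots,\tau_K$ are algebraically independent over $\mathbb Q$. Almost every mask is generic. By the Lindemann–Weierstrass theorem, so is the explicit mask whose angles in radians are the square roots of the first $K$ primes.

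For $0<p<1$, let $|v|_p=\sum_z|v(z)|^p$ if $v$ is purely atomic, and $|v|_p=\infty$ otherwise. Let $|v|_1=\|v\|$. The sparsity model is
$$\min_v\ |v|_p\quad\text{s.t.}\quad \pi_jv=\pi_jx,\qquad 1\le j\le K.\tag{1}$$

### B. Checked deep framework

The data are finitely supported measures $y_j=\pi_jx+e_j$, where $e_j$ is an error. If $x$ is $s$-sparse and lies in the unit disc, Prony's method computes $\pi_jx$ from $2s$ noiseless samples of the spoke. Define the misfit
$$\Phi(v)=\frac1K\sum_{j=1}^K\|\pi_jv-y_j\|.$$
We keep the order of the four modules in [1] and change their content.

**Fidelity module.** $\mathcal F(\alpha)=\alpha+g$, where $g(z)$ is a median of the $K$ numbers $(y_j-\pi_j\alpha)(\pi_jz)$. For $K\ge3$, a point with $g(z)\ne0$ lies on at least two lines that carry residual mass. Thus $g$ has finite support.

**Data-driven module.** $\mathcal N$ is any procedure that returns a finitely supported measure. It may use the mask, the data and all earlier iterates.

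**Checking module.** $\mathcal C(v,u)=v$ if $\Phi(\mathcal Pv)\le\Phi(\mathcal Pu)$, and $\mathcal C(v,u)=u$ otherwise.

**Prior module.** $\mathcal P$ keeps $s$ atoms of largest absolute mass and deletes the rest.

### C. Reconstruction process

**Algorithm 1.** Set $\alpha^0=0$. For $k=0,1,\dots$ compute:

1. $u^{k+1}=\mathcal F(\alpha^k)$;
2. $v^{k+1}=\mathcal N(u^{k+1})$;
3. $w^{k+1}=\mathcal C(v^{k+1},u^{k+1})$;
4. $\alpha^{k+1}=\mathcal P(w^{k+1})$.

### D. Theoretical investigations

Throughout,
$$\beta=\frac{1+\sqrt2}{2},\qquad\text{so that}\quad \log_\beta n<3.69\log_2n\quad(n\ge2).$$
Identify a point $z$ with the polynomial $f_z(t)=z_1+tz_2$. Two points have the same $j$th projection exactly when their polynomials agree at $\tau_j$. We call this a *collision*. For later use we allow polynomials of degree at most $m$, for any $m\ge1$. Let $\mathbf e_j$ be the $j$th coordinate vector.

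**Proposition 1.** *Let the mask be generic, and let $(f_a)_{a\in P}$ be finitely many distinct real polynomials of degree at most $m$. There are polynomial curves $\Lambda_a:\mathbb R\to\mathbb R^K$ of degree at most $m$ with the following property. Whenever $a\ne b$ and $f_a(\tau_j)=f_b(\tau_j)$, the vector $\Lambda_b(\tau_j)-\Lambda_a(\tau_j)$ is a nonzero multiple of $\mathbf e_j$.*

**Proposition 2.** *Let $\tau_1,\dots,\tau_K$ be distinct reals and $P$ a finite nonempty set. For $a\in P$, let $\Lambda_a:\mathbb R\to\mathbb R^K$ be a polynomial curve of degree at most $m$, and let $J_a\subset\{1,\dots,K\}$. Suppose that for each $a$ and each $j\in J_a$ there is $b\in P$ such that $\Lambda_b(\tau_j)-\Lambda_a(\tau_j)$ is a nonzero multiple of $\mathbf e_j$. Then*
$$\sum_{a\in P}\beta^{-|J_a|/m}\ge1.$$

**Remark 1.** Genericity lets us redraw a configuration with one spoke tilted and the others fixed. Proposition 1 uses these $K$ drawings as $K$ coordinates, so that each collision resembles an edge of a cube. The edges occur at different parameter values $\tau_j$, which prevents a direct use of isoperimetry on the cube. Proposition 2 links these values by counting roots.

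**Theorem 1.**

*(a) Let the mask be generic, and let $(f_a)_{a\in P}$ be a finite nonempty family of distinct real polynomials of degree at most $m$. Let $d_P(a)$ be the number of $j$ such that $f_a(\tau_j)=f_b(\tau_j)$ for some $b\ne a$. Then*
$$\sum_{a\in P}\beta^{-d_P(a)/m}\ge1.\tag{2}$$

*(b) For a generic mask, every nonzero finitely supported invisible measure has at least $\beta^K$ atoms. Thus distinct $s$-sparse images have distinct data if $K>\log_\beta(2s)$.*

*(c) For every mask, there are two disjoint sets of $2^{K-1}$ points with the same projections. Consequently $F(K)=2^{\Theta(K)}$.*

Part (c) is the classical cube construction.

**Theorem 2.** *Let the mask be generic and $K\ge45\log_2(3s)$.*

*(a) Let $0<p\le1$. If finite measures $v,x$ satisfy $|v|_p\le|x|_p<\infty$, then*
$$|v-x|_p\le3\inf_{|S|=s}|x_{S^c}|_p+\frac3K\sum_j|\pi_j(v-x)|_p .$$
*In particular, every $s$-sparse $x$ is the unique solution of (1).*

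*(b) Let $x$ be $s$-sparse and $\eta=\Phi(x)$. Every $s$-sparse $v$ satisfies*
$$\tfrac56\|v-x\|-\eta\ \le\ \Phi(v)\ \le\ \|v-x\|+\eta .$$

*(c) With $x$ and $\eta$ as in (b), Algorithm 1 satisfies, for every network and every $k\ge1$,*
$$\|\alpha^k-x\|\le\min\Big\{2^{-k}\|x\|+16\eta,\ \ \tfrac65\|\mathcal Pv^k-x\|+\tfrac{12}5\eta\Big\}.$$

**Remark 2.** The first bound in (c) says that no network can prevent convergence. The second says that the check preserves the accuracy of a good proposal.

**Remark 3.** Equiangular and golden-angle masks, whose angles are $j\gamma$, need $K=\Omega(s)$ for (b). Take $s=2n+1$. Let $x$ and $v$ have unit masses on the unit circle at angles $2a\gamma+\kappa$ and $2a\gamma-\kappa$ respectively, for integers $|a|\le n$. Choose $\kappa$ so that the supports are disjoint. In projection $j$, atom $a$ of $x$ cancels atom $j-a$ of $v$, leaving at most $2j$ atoms. With noiseless data, $\Phi(v)\le K+1$ while $\|v-x\|=2s$.

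## IV. Extensions to Practical Scenarios

### A. Extension 1: Parallel and volumetric imaging

Suppose $L$ coils measure the spokes of $S_1x,\dots,S_Lx$, where $x$ and the sensitivities $S_l$ may be complex. If $x$ is $s$-sparse, so are the real and imaginary parts of each $S_lx$. Theorem 2 therefore recovers every coil image without calibration. Knowing the sensitivities cannot reduce the number of spokes by much.

**Proposition 3.** *For any $K$ spokes and any $L$ sensitivities, some nonzero complex measure with at most $(KL+1)^K$ atoms is invisible to all coils. Determining all complex $s$-sparse images thus requires $K\log(KL+1)>\log(2s)$.*

For volumetric imaging, take $\theta_j\in\mathbb R^D$ with $D\ge2$, and again let $\pi_jz=\theta_j\cdot z$. For $z\in P\subset\mathbb R^D$, let $d_P(z)$ count the indices $j$ with $\pi_jz\in\pi_j(P\setminus\{z\})$.

**Theorem 3.** *Suppose the $KD$ entries of the $\theta_j$ are algebraically independent. Then (2) holds with $m=D-1$ for every finite nonempty $P\subset\mathbb R^D$, and Theorem 2 holds when $K\ge45(D-1)\log_2(3s)$. Every mask that determines all $s$-sparse images in $\mathbb R^D$ has $K>(D-1)\log_2s$.*

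### B. Extension 2: Piecewise constant images

An *ellipse phantom* of size $s$ is a linear combination of at most $s$ indicator functions of ellipses, which may overlap. The Shepp–Logan phantom is an example.

A *polygonal image* of type $(s,\Delta)$ is a compactly supported function whose gradient consists of constant jumps across finitely many segments. The segments have at most $s$ distinct endpoints, and at most $\Delta$ of them end at any one point.

**Theorem 4.** *A generic mask of $K$ complete spokes distinguishes any two ellipse phantoms of size $s$ if $K>2\log_\beta(2s)$. It distinguishes any two polygonal images of type $(s,\Delta)$ if $K>4\Delta+\log_\beta(2s)$.*

Replacing the points in Theorem 1(c) by translates of a small disc or triangle shows that the order $\log s$ is necessary in both classes (for $\Delta\ge2$).

### C. Extension 3: Noise and finite bandwidth

At finite bandwidth, a small displacement should count as a small error. We therefore use the transport norm
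$$\|h\|_\flat=\sup\Big\{\int g\,dh:\ |g|\le1,\ \operatorname{Lip}g\le1\Big\}.$$

**Theorem 5.** *Let the mask be as in Theorem 2. There is a constant $C$, depending only on $s$ and the mask, such that for all $s$-sparse $x,v$ in the unit disc and all $\Omega\ge1$,*
$$\|v-x\|_\flat\le C\Big(\max_j\sup_{|\omega|\le\Omega}\big|\hat v(\omega\theta_j)-\hat x(\omega\theta_j)\big|+\frac{\|v\|+\|x\|}{\Omega}\Big).$$

The first term in parentheses is at most the observed residual of $v$ plus the noise level. No separation is assumed, but $C$ may be very large. For equal amplitudes, a related passage from injectivity to a Lipschitz bound appears in [17].

## V. Comparison with the State of the Art

The table concerns $s$ point sources in the plane.

| Result | Spokes | One mask for all images | Conclusion |
|---|---|---|---|
| [9], [10] | $s+1$ | yes | uniqueness |
| [3] | $3$, random | no | convex recovery |
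| [11] | $O(\log s\log\log s)$, generic | yes | uniqueness of point sets |
| Theorems 1 and 2 | $\Theta(\log s)$, generic | yes | uniqueness, convex and $\ell_p$ recovery, a sound check |

## VI. Conclusion

Generic spokes force every invisible sum of point sources to have exponentially many terms. This fixes the order of the number of spokes needed for uniform off-grid recovery. It also makes a data-fit check reliable for sparse images against any network. Three questions remain: the exact base of the exponential, the size of the constant in Theorem 5, and the case of arbitrary curved edges.

## Supplemental Materials

### Proof of Proposition 1

Let $T=(T_1,\dots,T_K)$ be indeterminates. Consider unknown polynomials $F_a(t)$ of degree at most $m$, subject to
$$F_a(T_j)=F_b(T_j)\quad\text{whenever }f_a(\tau_j)=f_b(\tau_j).\tag{3}$$
This is a homogeneous linear system in their coefficients, with a matrix $M(T)$ over $\mathbb Z[T]$. Let $V$ be its solution space over $\mathbb Q(T)$.

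By genericity, substituting $\tau$ for $T$ is a field isomorphism $\mathbb Q(T)\to\mathbb Q(\tau)$. So the real kernel of $M(\tau)$ is spanned by the values at $\tau$ of a basis of $V$. This kernel contains $(f_a)$, whose members are distinct. Hence, for each $a\ne b$, the condition $F_a=F_b$ defines a proper subspace of $V$.

A vector space over an infinite field is not a finite union of proper subspaces. Choosing an element outside them and clearing denominators, we obtain distinct $F_a(T;t)\in\mathbb Q[T,t]$ that satisfy (3) identically.

Choose a real $\tau_0$ transcendental over $\mathbb Q(\tau)$. Let $\tau^{(i)}$ be $\tau$ with its $i$th entry replaced by $\tau_0$, and set
$$\Lambda_a(t)=\big(F_a(\tau^{(i)};t)\big)_{i=1}^K .$$
Suppose $a\ne b$ collide at $\tau_j$. For $i\ne j$, the $j$th entry of $\tau^{(i)}$ is $\tau_j$. By (3), the $i$th coordinates of $\Lambda_a(\tau_j)$ and $\Lambda_b(\tau_j)$ agree. For $i=j$, the $K+1$ numbers $(\tau^{(j)};\tau_j)$ are algebraically independent, so the nonzero rational polynomial $F_a-F_b$ does not vanish there. ∎

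### Proof of Proposition 2

*Step 1: a dimension count.* Fix an integer $r\ge0$. Let $Q$ range over the real multilinear polynomials in $K$ variables of total degree at most $r$. For $B\subset\{1,\dots,K\}$ write $\partial_B=\prod_{j\in B}\partial_j$, and put
$$g_{a,B}(t)=(\partial_BQ)(\Lambda_a(t)).$$
This is zero if $|B|>r$, and otherwise has degree at most $m(r-|B|)$. For each pair $(a,B)$, require $g_{a,B}$ to vanish at
$$N_{a,B}(r)=\big(m(r-|B|)+1-|B\cap J_a|\big)_+$$
fixed distinct points outside $\{\tau_1,\dots,\tau_K\}$. These are linear conditions on $Q$.

We claim that they force every $g_{a,B}$ to vanish identically. Use induction on $|B|$, for all $a$ simultaneously. Let $j\in B\cap J_a$, and choose $b$ with $\Lambda_b(\tau_j)-\Lambda_a(\tau_j)=c\,\mathbf e_j$, $c\ne0$. Since $\partial_{B\setminus j}Q$ is affine in the $j$th variable,
$$c\,g_{a,B}(\tau_j)=g_{b,B\setminus j}(\tau_j)-g_{a,B\setminus j}(\tau_j)=0 .$$
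Thus $g_{a,B}$ has $|B\cap J_a|$ roots in addition to the imposed ones. The total exceeds its degree bound, so $g_{a,B}=0$. For $B=\emptyset$ the imposed roots alone suffice, which starts the induction.

All derivatives of $Q$ now vanish at $\Lambda_a(0)$, so $Q=0$. The number of conditions is therefore at least the dimension:
$$\#\{B:|B|\le r\}\le\sum_{a}\sum_BN_{a,B}(r).\tag{4}$$

*Step 2: summation.* Let $\lambda=\sqrt2-1$. Multiply (4) by $\lambda^r$ and sum over $r\ge0$. The left side gives $(1+\lambda)^K/(1-\lambda)$.

On the right, let $q=\lceil|B\cap J_a|/m\rceil$. Then $N_{a,B}(r)=0$ for $r<|B|+q$, and $N_{a,B}(|B|+q+i)\le m(i+1)$ for $i\ge0$. Hence
$$\sum_r\lambda^rN_{a,B}(r)\le\frac{m}{(1-\lambda)^2}\,\lambda^{|B|+|B\cap J_a|/m}.$$
Moreover,
$$\sum_B\lambda^{|B|+|B\cap J_a|/m}=(1+\lambda)^{K-|J_a|}\,(1+\lambda^{1+1/m})^{|J_a|}.$$
Combining these gives
$$\frac{1-\lambda}{m}\le\sum_a\Big(\frac{1+\lambda\cdot\lambda^{1/m}}{1+\lambda}\Big)^{|J_a|}\le\sum_a\beta^{-|J_a|/m}.\tag{5}$$
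The last inequality uses the concavity of $y\mapsto y^{1/m}$ and the identity $(1+\lambda^2)/(1+\lambda)=1/\beta$.

*Step 3: tensor powers.* For $k\ge1$, choose shifts $c_1,\dots,c_k$ such that the $kK$ numbers $\tau_j+c_i$ are distinct. To $(a_1,\dots,a_k)\in P^k$ attach the curve
$$t\mapsto\big(\Lambda_{a_1}(t-c_1),\dots,\Lambda_{a_k}(t-c_k)\big)\in\mathbb R^{kK}$$
and the index set $\{(i,j):j\in J_{a_i}\}$. The hypothesis holds at the node $\tau_j+c_i$, by changing only $a_i$. Applying (5) to this family gives
$$\Big(\sum_a\beta^{-|J_a|/m}\Big)^k\ge\frac{1-\lambda}m .$$
Take $k$th roots and let $k\to\infty$. ∎

### Proof of Theorem 1

(a) Apply Propositions 1 and 2, with $J_a$ the set of indices at which $a$ has a collision.

(b) Let $P$ be the support. In each projection, each atom must be cancelled by other atoms. So $d_P(z)=K$ for all $z\in P$, and (2) with $m=1$ gives $|P|\ge\beta^K$.

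(c) Choose $\nu_j\perp\theta_j$ of length $3^{-j}$. The $2^K$ subset sums of these vectors are distinct. Adding or removing $\nu_j$ matches the even subsets with the odd subsets and preserves $\pi_j$. ∎

### Proof of Theorem 2

Put $\ell=\log_\beta(3s)$, so that $\ell\le K/12$. For a finite set $T\subset\mathbb R^2$ define
$$\delta(T)=\sum_j\big(|T|-|\pi_jT|\big).$$
Removing $z$ from $T$ lowers $\delta$ by $d_T(z)$. If $1\le|T|\le3s$, then (2) gives a point with $d_T(z)\le\ell$. By induction,
$$\delta(T)\le\ell|T|\qquad(|T|\le3s).\tag{6}$$

Given $\rho:T\to[0,\infty)$ with $|T|\le3s$, order $T$ by nonincreasing $\rho$. Call $(z,j)$ *repeated* if an earlier point has the same $j$th projection as $z$. If $T_k$ consists of the first $k$ points, they carry exactly $\delta(T_k)\le\ell k$ repeated pairs. Summation by parts gives
$$\sum_{(z,j)\text{ repeated}}\rho(z)\le\ell\sum_{z\in T}\rho(z).\tag{7}$$

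Let $h$ be supported on $T$, and take $\rho=|h|^p$. On each line, the $p$th power of the absolute total mass is at least $\rho$ of the first point minus the sum of $\rho$ over the others. By (7),
$$\sum_j|\pi_jh|_p\ge(K-2\ell)\,|h|_p\ge\tfrac56K\,|h|_p.\tag{8}$$

**Part (b).** Combine (8) for $p=1$ and $h=v-x$ with $\|\pi_jh\|\le\|h\|$ and the triangle inequality.

**Part (a).** Fix $S$ with $|S|=s$ and start with $T=S$. Whenever some $z\notin T$ has $\pi_jz\in\pi_jT$ for more than $2\ell$ indices $j$, add it to $T$. After $s$ additions we would have $|T|=2s$ and $\delta(T)>2\ell s$, contrary to (6). So the process stops with $|T|<2s$. Every point outside $T$ then lies in at most $2\ell$ of the sets $\pi_j^{-1}(\pi_jT)$.

Let $h=v-x$. Restrict each $\pi_jh$ to $\pi_jT$ and apply (8) to $h_T$:
$$\sum_j|\pi_jh|_p\ge(K-2\ell)|h_T|_p-2\ell\,|h_{T^c}|_p\ge K|h_S|_p-\tfrac K6|h|_p .\tag{9}$$
The assumption $|v|_p\le|x|_p$ and the triangle inequality give $|h_{S^c}|_p\le|h_S|_p+2|x_{S^c}|_p$. Together with (9),
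$$|h|_p\le2|h_S|_p+2|x_{S^c}|_p\le\frac2K\sum_j|\pi_jh|_p+\frac13|h|_p+2|x_{S^c}|_p .$$
Rearrange and take the infimum over $S$.

**Part (c).** Write $h=x-\alpha^k$ and $u=u^{k+1}$. Let $T$ be the union of the supports of $x$, $\alpha^k$ and $\mathcal Pu$, so $|T|\le3s$. For $z\in T$ put
$$E(z)=|u(z)-x(z)|,\qquad c_j(z)=(\pi_jh+e_j)(\pi_jz)-h(z).$$
The number $u(z)-x(z)$ is a median of the $c_j(z)$. Hence $|c_j(z)|\ge E(z)$ for at least $K/2$ indices $j$.

Order $T$ by $\rho=E+|h|$. If $(z,j)$ is not repeated, then $|c_j(z)|$ is at most $|e_j(\pi_jz)|$ plus the sum of $|h|$ over the later points on that line. Each line meeting $T$ has exactly one first point. Since $\sum_j\|e_j\|=K\eta$, inequality (7) gives
$$\frac K2\sum_TE\le\sum_{(z,j)\text{ repeated}}\big(E(z)+|h(z)|\big)+K\eta\le\frac K{12}\Big(\sum_TE+\|h\|\Big)+K\eta .$$
Thus $\|u_T-x\|=\sum_TE\le\frac15\|h\|+\frac{12}5\eta$. As $\mathcal Pu$ is a best $s$-term approximation of $u_T$,
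$$\|\mathcal Pu-x\|\le2\|u_T-x\|\le\tfrac25\|h\|+\tfrac{24}5\eta .$$
The check and part (b) give
$$\|\alpha^{k+1}-x\|\le\tfrac65\Big(\min\big\{\|\mathcal Pu-x\|,\|\mathcal Pv^{k+1}-x\|\big\}+2\eta\Big).$$
This contains the second bound. It also yields $\|\alpha^{k+1}-x\|\le\frac{12}{25}\|\alpha^k-x\|+\frac{204}{25}\eta$. The first bound follows by iteration, because $204/13<16$. ∎

### Proof of Proposition 3

Let $n=KL+1$. Choose $\nu_j\perp\theta_j$ with small, rapidly decreasing lengths, so that the $n^K$ points $\sum_jk_j\nu_j$ with $0\le k_j<n$ are distinct. For each $j$, each coil $l$, and each row obtained by varying only $k_j$, require that $S_lh$ sum to zero along the row. These are $KLn^{K-1}<n^K$ linear equations, so they have a nonzero solution $h$. If $n^K\le2s$, then $h$ is a difference of two $s$-sparse images. ∎

### Proof of Theorem 3

Let $m=D-1$ and $\theta_j^0=(1,\tau_j,\dots,\tau_j^{m})$, with $\tau$ generic. For these directions, (2) is Theorem 1(a). We transfer it to the directions $\theta_j$ by induction on $|P|$. The case $|P|=1$ is trivial.

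Let $|P|\ge2$, and replace the entries of the $\theta_j$ by indeterminates $\Theta$. The linear-system argument of Proposition 1 gives distinct $Z_z\in\mathbb Q[\Theta]^D$, $z\in P$, such that $\Theta_j\cdot(Z_z-Z_{z'})=0$ whenever $\pi_jz=\pi_jz'$.

Substitute $\Theta=(1-\varepsilon)\theta^0+\varepsilon\theta$. The resulting polynomials in $\varepsilon$ are distinct, since their values at $\varepsilon=1$ are. Subtract one of them from all, divide by the largest common power of $\varepsilon$, and set $\varepsilon=0$. This gives a nonconstant map from $P$ onto a set $\bar P\subset\mathbb R^D$. Points that collide for $\theta_j$ have images with the same $\theta_j^0$-projection.

Let $P_w$ be the fibre over $w\in\bar P$, and let $d^0$ count collisions for $\theta^0$. A collision of $z\in P_w$ occurs either inside its fibre or with another fibre, so
$$d_P(z)\le d^0_{\bar P}(w)+d_{P_w}(z).$$
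Each fibre is smaller than $P$. By induction and Theorem 1(a),
$$\sum_{z\in P}\beta^{-d_P(z)/m}\ge\sum_{w\in\bar P}\beta^{-d^0_{\bar P}(w)/m}\sum_{z\in P_w}\beta^{-d_{P_w}(z)/m}\ge1 .$$

The proof of Theorem 2 now applies with $\ell=m\log_\beta(3s)$ and hyperplanes in place of lines. The median update has finite support because $K/2\ge D$ and any $D$ of the $\theta_j$ are linearly independent.

For the lower bound, split the spokes into $k=\lceil K/m\rceil$ groups of at most $m$. Use one vector orthogonal to each group in the cube construction. Uniqueness requires $s<2^{k-1}<2^{K/m}$. ∎

### Proof of Theorem 4

*Ellipses.* The uniform probability measure on $\{c+\Sigma^{1/2}w:|w|\le1\}$ projects under $\pi_j$ to the semicircle law with centre $\theta_j\cdot c$ and squared radius $\theta_j^{\mathsf T}\Sigma\theta_j$.

Distinct semicircle densities are linearly independent. Indeed, take a relation with nonzero coefficients and let $a$ be the smallest left endpoint. Just to the right of $a$, it reads $\sqrt{t-a}\sum_ic_i\sqrt{b_i-t}=0$, with distinct $b_i$ and $c_i\ne0$. By analyticity the sum vanishes up to the smallest $b_i$. There exactly one term has unbounded derivative, a contradiction.

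Suppose two distinct phantoms have the same data. Write their difference using $n\le2s$ distinct ellipses with nonzero coefficients. For every $j$, each ellipse must share its projected centre and radius with another. With $\theta=(1,t)$, attach to each ellipse the polynomial
$$f(t)=\theta\cdot c+\kappa\,\theta^{\mathsf T}\Sigma\theta .$$
These are distinct for all but finitely many $\kappa$. Inequality (2) with $m=2$ gives $2s\ge\beta^{K/2}$, contrary to the assumption.

*Polygons.* Let $h$ be the difference of two images with the same data. Orient all parallel segments by a common unit vector $d$. Then $\nabla h=\sum_ec_e\,d_e^\perp\,\mathcal H^1|_e$. Integrating along each segment gives
$$-\omega^2|\theta|^2\,\hat h(\omega\theta)=\sum_zW_z(\theta)e^{-i\omega\theta\cdot z}+\omega R_\theta(\omega),$$
where
$$W_z(\theta)=\sum_{d:\ \theta\cdot d\ne0}C_{z,d}\,\frac{\theta\cdot d^\perp}{\theta\cdot d}.$$
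Here $z$ ranges over at most $2s$ endpoints, and $C_{z,d}$ is the signed sum of the $c_e$ over the segments of direction $d$ ending at $z$. The term $R_\theta$ is an exponential sum that comes from the segments perpendicular to $\theta$.

Call $z$ *active* if some $C_{z,d}\ne0$. Away from its poles, $W_z$ is then a nonzero rational function of the slope, of degree at most $2\Delta$, because different $d$ give different poles. So at most $4\Delta$ of the slopes $\tau_j$ are zeros or poles of $W_z$.

The functions $e^{-i\omega a}$ and $\omega e^{-i\omega a}$, $a\in\mathbb R$, are linearly independent. For every remaining $j$, the point $z$ must therefore collide with another active point. If an active point exists, (2) gives $2s\ge\beta^{K-4\Delta}$, a contradiction. If none exists, $\hat h$ vanishes outside finitely many lines, so $h=0$. ∎

### Proof of Theorem 5

Let $h$ have at most $2s$ atoms $z_a$. Put $N(h)=\max_j\|\pi_jh\|_\flat$ and $A=\max_j|\theta_j|$. Let $r$ be the smaller of $1$ and the least distance between two atoms, with $r=1$ if there is at most one atom.

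*Step 1: near collisions can be made exact.* For each set of triples $(a,b,j)$, consider the linear map that sends a configuration to the numbers $\pi_j(z_a-z_b)$. The distance from a configuration to the kernel is at most a constant times the norm of its image. There are finitely many such maps on at most $2s$ points.

Hence there is $c\in(0,1]$, depending only on $s$ and the mask, with the following property. Each $z_a$ can be moved by at most $r/3$ to a point $z_a'$ so that
$$|\pi_j(z_a-z_b)|\le cr\ \Longrightarrow\ \pi_jz_a'=\pi_jz_b'.$$
The moved points are distinct. Let $h'$ be the moved measure.

*Step 2: a bound at scale $r$.* For each $j$ define
$$g(\pi_jz_a)=\frac{cr}2\operatorname{sign}\big((\pi_jh')(\pi_jz_a')\big).$$
By Step 1 this function is well defined and 1-Lipschitz. It extends to a test function for $\|\cdot\|_\flat$ on $\mathbb R$, and $\int g\,d\pi_jh=\frac{cr}2\|\pi_jh'\|$. Averaging over $j$ and using (8) gives
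$$r\|h\|\le C_0N(h),\qquad C_0=\frac{12}{5c}.$$

*Step 3: merging atoms.* If $r=1$, then $\|h\|_\flat\le\|h\|\le C_0N(h)$. Otherwise move one atom of a closest pair onto the other, obtaining $\tilde h$ with fewer atoms. Then
$$\|h-\tilde h\|_\flat\le r\|h\|\le C_0N(h),\qquad N(\tilde h)\le(1+AC_0)N(h).$$
Induction on the number of atoms gives $\|h\|_\flat\le C_1N(h)$.

*Step 4: finite bandwidth.* Now take $h=v-x$, so that $\pi_jh$ is supported in $[-A,A]$. Multiply a test function $g$ by a fixed smooth cutoff equal to $1$ on that interval. The product $g_1$ has uniformly bounded Lipschitz constant and $H^1$ norm, so $\|\hat g_1\|_{L^1}\le C_2$.

Fix a Schwartz function $\varphi$ with integral $1$ and Fourier transform supported in $[-1,1]$, and put $\varphi_\Omega=\Omega\varphi(\Omega\,\cdot)$. Then $\|g_1-g_1*\varphi_\Omega\|_\infty\le C_3/\Omega$. Fourier inversion for $g_1*\varphi_\Omega$ gives
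$$\Big|\int g\,d\pi_jh\Big|\le C_4\sup_{|\omega|\le\Omega}|\hat h(\omega\theta_j)|+\frac{C_3\|h\|}{\Omega}.$$
Combining this with Step 3 proves the theorem. ∎
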